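# Optimal Error Exponents for Majority Votes with Estimated Competences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to aggregate the binary votes of $n$ independent experts whose competences are known only through their scores on $m$ past questions. Berend and Kontorovich asked whether the dependence of the known error bounds on $m$ can be improved. We determine the right dependence for each committee separately. Our benchmark is an oracle that knows all competences but must treat experts with equal scores alike. For competences bounded away from $0$ and $1$, we find the error exponent of this oracle, uniformly in $n$ and $m$. We then give a parameter-free rule that attains a constant fraction of this exponent for every $m\ge2$, and asymptotically all of it when $m\gg\ln n$, provided the exponent is large compared with a polylogarithmic threshold. The rule combines a test of exchangeability with isotonic regression and never estimates an individual competence.

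## 1 Introduction

We study a committee of $n$ experts who vote independently on an unknown label $Y\in\{-1,1\}$. Expert $i$ is correct with probability $p_i$, called its competence. If the competences are known, the optimal rule is the majority vote with weights $\ln\frac{p_i}{1-p_i}$ (Nitzan and Paroush, 1982). In practice the learner has only a *record* for each expert: the number $K_i$ of correct answers on $m$ earlier questions.

Berend and Kontorovich (2015) analyzed two rules for this setting. Their linear weights guarantee an error exponent of order $\frac1n\big(\sum_i(p_i-\frac12)^2\big)^2$, which does not improve with $m$. Their plug-in log-odds weights guarantee an exponent of order $\Phi=\sum_i(p_i-\frac12)\ln\frac{p_i}{1-p_i}$. However, this second bound pays an additive failure probability $\zeta$ and needs $m$ of order at least $(n/\Phi)^2\ln(n/\zeta)$. They asked whether better weights can improve the dependence on the sample size.

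To answer this question we need a benchmark that makes sense for short records, which may not even reveal whether an expert is better than a coin. Call a rule *natural* if it sees the votes only through their total within each group of experts with the same record. Every rule that ignores the names of the experts is natural. Let $\mathrm{err}^*$ be the smallest error probability of a natural rule designed with full knowledge of the competences, and let
$$E^*=\ln(1/\mathrm{err}^*).$$
The learner's goal is to approach $E^*$ with one rule for all committees.

There are two main difficulties. First, the right weight for a record depends on the whole committee. The same score can indicate an informative expert in one committee and a lucky coin in another. Second, the target error is exponentially small. We therefore cannot condition on all estimates being accurate, since the failure probability of that event may dominate the bound.

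Our approach uses the fact that, under the true label, the current question is exchangeable with the $m$ past ones. This gives a test whose null distribution does not involve the competences. Under the wrong label exchangeability fails, and it fails in a way that is monotone in the score. We measure the failure by isotonic regression and predict the label that fits better. Throughout, let
$$M=m+1,\qquad B=\ln(nM),\qquad D=\ln(3nB)\,\ln\big(1+\min\{m,n\}\big).$$
Note that $D>\frac12$, and that $D=O(\ln^2n)$ when $n\ge 2$ and $m\le e^n$. The following result is implied by Theorems 4.7 and 4.8.

**Theorem 1.1.** *For every $\delta\in(0,\frac12)$ there are $c,C>0$ such that, for all $n\ge1$, all $m\ge2$ and all competences in $[\delta,1-\delta]$, the error probability of ISO-VOTE (Algorithm 1) satisfies*
$$\ln\frac1{\mathrm{err}}\ \ge\ \alpha E^*-C\sqrt{DE^*},\qquad \alpha=\max\Big\{c,\ \frac12-\frac Cm,\ 1-\frac{C\ln(nM)}m\Big\}.$$

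In particular, $\mathrm{err}=(\mathrm{err}^*)^{1-o(1)}$ whenever $m/\ln(2n)\to\infty$ and $E^*/D\to\infty$. The algorithm does not know $\delta$. We also prove a guarantee for arbitrary competences (Theorem 4.4). Finally, we show that no rule attains $\alpha=1$ in general, and that the assumption on $\delta$ cannot simply be dropped.

### 1.1 Related Work

For known competences, the bounds of Berend and Kontorovich (2015) were sharpened by Kontorovich and Avital (2024). Gao, Lu and Zhou (2016) found the exact exponent in crowdsourcing, and showed that it is retained when the competences are estimated accurately enough. Our results include the regime in which individual competences cannot be estimated at all.

Learning from the ensemble of records is the theme of compound decisions and empirical Bayes (Robbins, 1951, 1956). The relation between neighboring scores that we exploit goes back to this work. Our benchmark is modeled on the natural estimators of Orlitsky and Suresh (2015). Related ideas have been used for Gaussian classification with many weak features (Donoho and Jin, 2008; Greenshtein and Park, 2009). To our knowledge, that literature does not give instance-wise guarantees on error exponents.

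Universal tests with optimal exponents are studied by Gutman (1989) and Feder and Merhav (2002), in an asymptotic regime where the model is fixed. In our problem $m$ and the competences may vary with $n$, and the exponent may be far smaller than $n$. The method of types would cost an additive term of order $m\ln n$.

Trying each label and testing exchangeability is the principle of conformal prediction (Vovk, Gammerman and Shafer, 2005). Venn–Abers predictors (Vovk and Petej, 2014) also fit one isotonic regression per label, though they regress over examples and aim at calibration.

## 2 Preliminaries

We use a model that covers both fixed and random committees. The competences $p_i\sim\pi_i$ are independent, and the label $Y$ is uniform and independent of them. Expert $i$ has record $K_i\sim\mathrm{Bin}(m,p_i)$ and vote $X_i=Y\eta_i$, where $\eta_i\in\{-1,1\}$ equals $1$ with probability $p_i$. Given the competences, $Y$ and all $K_i,\eta_i$ are independent. We write $P_i(k,\pm)=\mathbb P(K_i=k,\eta_i=\pm1)$ and assume $m\ge2$.

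A natural rule is a possibly randomized function of $K=(K_1,\dots,K_n)$ and of the tallies $\sum_{i:K_i=k}X_i$, $k=0,\dots,m$. The oracle may choose this function using $\pi_1,\dots,\pi_n$. Point masses $\pi_i$ give the setting of the introduction. If all $\pi_i$ are equal, the Bayes rule is natural, so $\mathrm{err}^*$ is the Bayes risk. Theorem 1.1 holds in this general model.

It helps to look first at a fixed weight function $w:\{0,\dots,m\}\to\mathbb R$. Let $x=\sum_iw(K_i)X_i$, and predict $\mathrm{sign}(x)$ with probability $1-\frac12e^{-|x|}$. This randomized vote errs with conditional probability at most $\frac12e^{-Yx}$ (van der Hoeven et al., 2023, Lemma 4.2, following van der Hoeven, 2020). Its error is therefore at most $\frac12\prod_iz_i(w)$, where
$$z_i(w)=\mathbb E\,e^{-w(K_i)\eta_i}.$$
Hence
$$\mathrm{err}^*\le\tfrac12e^{-\Lambda},\qquad\text{where}\quad \Lambda=\sup_w\ -\sum_{i=1}^n\ln z_i(w).\tag{1}$$

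For example, take a fixed committee and $w(k)=\frac12\ln\frac{k+1}{m-k+1}$. Jensen's inequality and $\mathbb E\frac1{K_i+1}\le\frac1{Mp_i}$ give
$$z_i(w)\le\sqrt{p_i(1-p_i+\tfrac1M)}+\sqrt{(1-p_i)(p_i+\tfrac1M)}\le\sqrt{4p_i(1-p_i)+\tfrac2M}.\tag{2}$$
This already removes the additive failure probability of the plug-in bound. However, it charges about $1/m$ for each useless expert.

To see how costly this can be, let $s$ experts have competence $\frac34$ and the others $\frac12$. Then (2) is useful only for $m$ of order $n/s$ or more. In contrast, the weight $\frac12\ln3$ on records $k\ge 5m/8$, and zero elsewhere, gives $\Lambda\ge s/20-1$ as soon as $m\ge32\ln n$, by Hoeffding's inequality. The learner has to match such weights without knowing the committee.

We call a committee *$\delta$-bounded* if every $\pi_i$ is supported on $[\delta,1-\delta]$. For such committees, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\delta$, and may change from line to line.

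## 3 Algorithm

For $0\le j\le M$ let $\rho_j=1-j/M$. For $u\in\mathbb R^m$ and $\xi\in\{0,1\}$ define
$$\ell_u(j,\xi)=\frac{e^{u_j\xi}}{1-\rho_j+\rho_je^{u_j}}\quad(1\le j\le m),\qquad \ell_u(0,\xi)=\ell_u(M,\xi)=1.$$
This is the likelihood ratio obtained by shifting the log-odds of a $\mathrm{Bernoulli}(\rho_j)$ variable by $u_j$.

> **Algorithm 1: ISO-VOTE**
>
> **Input:** records $K_1,\dots,K_n$ and votes $X_1,\dots,X_n$.
>
> 1. For each $y\in\{-1,1\}$ and each $i$, set $\xi_i^y=\mathbb 1[X_i\ne y]$ and $T_i^y=K_i+1-\xi_i^y$.
> 2. For each $y$, let $L_y(u)=\sum_i\ln\ell_u(T_i^y,\xi_i^y)$ and compute $G_y=\sup_{u_1\le\dots\le u_m}L_y(u)$.
> 3. Predict a label $y$ with the smaller $G_y$.

If the label were $y$, expert $i$ would have $T_i^y$ correct answers out of $M$. Write $T_i=T_i^Y$ and $T=(T_1,\dots,T_n)$. We have $P_i(j,-)=\binom mj\int p^j(1-p)^{M-j}d\pi_i$, and $\mathbb P(T_i=j)$ is the same integral times $\binom Mj$. Consequently,
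$$\text{given }T,\text{ the variables }\xi_i^Y\text{ are independent }\mathrm{Bernoulli}(\rho_{T_i}).\tag{3}$$
This holds for all competences. The statistic $G_y$ measures the evidence against (3) when $y$ is taken as the label.

The objective $L_y$ is concave and separable in $u$. After one pass over the experts, $G_y$ can be computed by pooling adjacent violators, which requires $O(m)$ one-dimensional concave maximizations (Best, Chakravarti and Ubhaya, 2000).

## 4 Analysis

We divide the proof into seven steps. Proofs that are not given here are in the Appendix.

**Step 1: Bound the evidence against the true label.** By (3), $\mathbb E[e^{L_Y(u)}\mid T]=1$ for each fixed $u$. Monotone vectors can be rounded to a small set at a multiplicative loss, so taking the supremum costs little.

**Lemma 4.1.** *For every $\varepsilon\in(0,1]$, $\ \mathbb E\big[\exp(e^{-\varepsilon}G_Y)\mid T\big]\le\exp(2+5D/\varepsilon)$.*

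**Step 2: Reduce the error to a product over experts.** Suppose $T_i=j$. Under the wrong label, the pair $(T_i^{-Y},\xi_i^{-Y})$ equals $(j-1,1)$ with probability $1-\rho_j$ and $(j+1,0)$ with probability $\rho_j$. We therefore define
$$\psi_u(j)=\frac{1-\rho_j}{\ell_u(j-1,1)}+\frac{\rho_j}{\ell_u(j+1,0)},\qquad \mathcal E(u)=-\sum_{i=1}^n\ln\mathbb E\sqrt{\psi_u(T_i)}.$$
Here and below, terms with coefficient zero are omitted.

**Lemma 4.2.** *If $u$ is nondecreasing and $0\le E\le\mathcal E(u)$, then ISO-VOTE satisfies*
$$\mathrm{err}\le\exp\big(-E+4\sqrt{DE}\big).\tag{4}$$

The vector $u$ appears only in the analysis, so it may depend on the committee.

**Step 3: Choose $u$ by pooling the experts.** Given $\lambda_1,\dots,\lambda_n>0$, let $\mu=\sum_i\lambda_i\pi_i$, with total mass $\|\mu\|=\sum_i\lambda_i$. Assume that $\mu$ is not supported on $\{0,1\}$, and define
$$t_j=\Big(\int p^j(1-p)^{M-j}d\mu\Big)^{1/2},\qquad \varphi_j=\frac{\rho_jt_{j+1}+(1-\rho_j)t_{j-1}}{t_j}\qquad(0\le j\le M),$$
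$$\omega_k=\ln\frac{t_{k+1}}{t_k},\qquad g_k=\binom mkt_kt_{k+1}\qquad(0\le k\le m).$$
Since $\sum_i\lambda_iP_i(k,+)=\binom mkt_{k+1}^2$ and $\sum_i\lambda_iP_i(k,-)=\binom mkt_k^2$, the function $\sum_i\lambda_iz_i(w)$ has the unique minimizer $w=\omega$. We denote its minimum by $\beta$ and its gap from $\|\mu\|$ by $h$:
$$\beta=2\sum_kg_k,\qquad h=\|\mu\|-\beta=\sum_k\binom mk(t_{k+1}-t_k)^2.$$
By Cauchy–Schwarz, $t_{k+1}^2\le t_kt_{k+2}$. Thus $\omega$ is nondecreasing, and so is our choice
$$u_j=\omega_{j-1}+\omega_j\qquad(1\le j\le m).$$

**Lemma 4.3.** *Let $\kappa=\frac{m-1}{m+1}$. For this choice of $u$,*
$$\sum_i\lambda_i\,\mathbb E\,\psi_u(T_i)\le(1-\kappa)\|\mu\|+\kappa\beta,\tag{5}$$
$$\sum_i\lambda_i\,\mathbb E\sqrt{\psi_u(T_i)}\le\beta+R,\qquad\text{where}\quad R=\frac12\sum_{k=0}^mg_k\frac{(\varphi_{k+1}-\varphi_k)^2}{\varphi_k\varphi_{k+1}}.\tag{6}$$

The first inequality gives a guarantee with no assumption on the competences. Define
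$$\Lambda^\circ=\sup_w\ -\sum_i\ln\big(1-\kappa+\kappa z_i(w)\big).$$
This is the exponent (1) for the same committee when each vote is lost with probability $2/(m+1)$.

**Theorem 4.4.** *For every committee, (4) holds for all $0\le E\le\Lambda^\circ/2$.*

*Proof.* Fix $w$ and take $\lambda_i=1/(1-\kappa+\kappa z_i(w))$. Since $\beta\le\sum_i\lambda_iz_i(w)$, the right side of (5) is at most $n$. By the AM–GM inequality, $\prod_i\mathbb E\psi_u(T_i)\le\prod_i\lambda_i^{-1}$. Jensen's inequality then gives $\mathcal E(u)\ge\frac12\sum_i\ln\lambda_i$.

Lemma 4.2 now proves the claim for $E<\Lambda^\circ/2$. The endpoint follows by continuity, or is trivial if $\Lambda^\circ=0$. If all $\pi_i$ are supported on $\{0,1\}$, mix a small mass at $\frac12$ into them and let this mass tend to zero. ∎

**Step 4: Describe the best weights.** From here on the committee is $\delta$-bounded. Let $b_p$ be the probability mass function of $\mathrm{Bin}(m,p)$. Let $N_k=\int b_p(k)\,d\mu$, and let $v_k$ be the variance of $p$ under the posterior $b_p(k)\,d\mu/N_k$.

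**Lemma 4.5.** *The supremum in (1) is attained at some $w^*$. Take $\lambda_i=1/z_i(w^*)$ in Step 3. Then:*

1. *$\omega=w^*$, $\beta=n$, $|\omega_k|\le\frac12\ln\frac1\delta$, and $\lambda_i\asymp1$.*
2. *$h\asymp\sum_kN_k\omega_k^2\asymp\sum_i\mathbb E\,\omega_{K_i}^2\lesssim\Lambda$.*
3. *$\omega_{k+1}-\omega_k\asymp v_k\asymp v_{k+1}$ for $0\le k<m$. In particular, $\sum_kv_k\lesssim1$.*

We keep this choice of $\lambda$ in the remaining steps. The last item says that experts who share a record have similar competences. The posterior variances telescope, so their sum is bounded independently of $n$ and $m$.

**Step 5: Control the remainder.** The term $R$ is governed by the squared increments of $\omega$. Binomial mixtures change slowly on windows of length $\sqrt{m/B}$. A large increment therefore persists across a window, which makes $\omega$ itself much larger than the increment.

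**Lemma 4.6.** *If $m\ge16B/\delta^2$, then $R\lesssim\frac Bm\Lambda+1$.*

**Step 6: Bound the error of the oracle.** Tilting the law of expert $i$ by $e^{-\omega_{K_i}\eta_i}$ makes every tally have mean zero. Because $\sum_kv_k\lesssim1$, the tilted tallies are then hard to tell from their negatives, even for an oracle that knows who is in each group. This shows that (1) is tight.

**Theorem 4.7.** *For every $\delta$-bounded committee,*
$$c\,e^{-\Lambda-C\sqrt\Lambda}\le\mathrm{err}^*\le\tfrac12e^{-\Lambda}.$$

**Step 7: Combine the bounds.**

**Theorem 4.8.** *For every $\delta$-bounded committee, with $\alpha$ as in Theorem 1.1, ISO-VOTE satisfies*
$$\mathrm{err}\le\exp\big(-\alpha\Lambda+4\sqrt{D\Lambda}+C\big).$$

*Proof.* We treat the three terms in $\alpha$ in turn.

For $s\in[0,1]$, we use $-\ln(1-x)\ge x$ and a second-order expansion of the exponential to get
$$\Lambda^\circ\ge\kappa\sum_i\big(1-z_i(s\omega)\big)\ge\kappa\Big(s\sum_i\mathbb E[\omega_{K_i}\eta_i]-Cs^2\sum_i\mathbb E\,\omega_{K_i}^2\Big)\ge\kappa(s-Cs^2)\Lambda.$$
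The last inequality uses Jensen's inequality for the first sum and Lemma 4.5 for the second. Since $\kappa\ge\frac13$, a small constant $s$ gives $\Lambda^\circ\ge c\Lambda$.

Next, with $z_i=z_i(\omega)=1/\lambda_i$, we have $\ln(1-\kappa+\kappa z_i)\le\ln z_i+(1-\kappa)(\lambda_i-1)$. Also $\sum_i(\lambda_i-1)=h\lesssim\Lambda$. Hence $\Lambda^\circ\ge(1-C/m)\Lambda$. Theorem 4.4 now gives the first two terms of $\alpha$.

Finally, if $m\ge16B/\delta^2$, then $\ln x\le x-1$, inequality (6) and Lemma 4.6 give
$$-\mathcal E(u)\le\sum_i\Big(\ln z_i+\lambda_i\mathbb E\sqrt{\psi_u(T_i)}-1\Big)\le-\Lambda+R\le-\Big(1-\frac{CB}m\Big)\Lambda+C.$$
We apply Lemma 4.2 with $E=(1-CB/m)\Lambda-C$, the claim being trivial if this is negative. If $m<16B/\delta^2$, the third term of $\alpha$ is negative for $C$ large enough. ∎

Theorem 4.7 gives $E^*\ge\ln2$ and $E^*-C\sqrt{E^*}\le\Lambda\le E^*$. Substituting these bounds into Theorem 4.8 proves Theorem 1.1.

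## 5 Limits of Adaptation

We now show that two restrictions in Theorem 1.1 are inherent. Both results apply to all rules, natural or not. The first says that some of the exponent must be lost when records are short.

**Proposition 5.1.** *For every even $m$ there are priors $\pi,\pi'$ on $[\frac14,\frac34]$ and a number $\alpha_m<1$ with the following property. Committees drawn i.i.d. from $\pi$ and from $\pi'$ have the same exponent $\Lambda$, a positive multiple of $n$. Every rule has error at least $e^{-(\alpha_m+o(1))\Lambda}$ on one of them as $n\to\infty$.*

The second says that, without boundedness, no constant fraction of $\Lambda$ is attainable. This explains why Theorem 4.4 uses $\Lambda^\circ$, which caps the contribution of each expert at $\ln\frac{m+1}2$.

**Proposition 5.2.** *For $n\ge2$ and $m=n^2$ there are two fixed committees such that every rule satisfies $\ln(1/\mathrm{err})=O(\frac{\ln n}n)\,\Lambda$ on one of them.*

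## 6 Future Work

We have determined the optimal error exponent of a bounded committee as a function of the length of its records, and given a rule that adapts to it. Some questions remain. Our guarantee is informative only when $E^*$ exceeds a multiple of $D$, and we do not know the smallest possible threshold. We also do not know the best value of $\alpha$ when $m=O(\ln n)$. Finally, although (2) applies to each expert with its own record length, our optimality results assume a common length $m$.

## References

- D. Berend and A. Kontorovich (2015). A finite sample analysis of the Naive Bayes classifier. *JMLR*. Earlier version: Consistency of weighted majority votes, arXiv:1312.0451.
- M. Best, N. Chakravarti and V. Ubhaya (2000). Minimizing separable convex functions subject to simple chain constraints. *SIAM J. Optim.*
- H. Chernoff (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*
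- D. Donoho and J. Jin (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. *PNAS*.
- W. Ehm (1991). Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.*
- M. Feder and N. Merhav (2002). Universal composite hypothesis testing: a competitive minimax approach. *IEEE Trans. Inf. Theory*.
- C. Gao, Y. Lu and D. Zhou (2016). Exact exponent in optimal rates for crowdsourcing. *ICML*.
- E. Greenshtein and J. Park (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *JMLR*.
- M. Gutman (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*.
- D. van der Hoeven (2020). Exploiting the surrogate gap in online multiclass classification. *NeurIPS*.
- D. van der Hoeven, C. Pike-Burke, H. Qiu and N. Cesa-Bianchi (2023). Trading-off payments and accuracy in online classification with paid stochastic experts. *ICML*.
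- A. Kontorovich and A. Avital (2024). Sharp bounds on aggregate expert error. arXiv:2407.16642.
- S. Nitzan and J. Paroush (1982). Optimal decision rules in uncertain dichotomous choice situations. *Int. Econ. Rev.*
- A. Orlitsky and A. T. Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.
- J. Pitman (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A*.
- H. Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- H. Robbins (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- V. Vovk and I. Petej (2014). Venn–Abers predictors. *UAI*.

## A Proof Details

### Proof of Lemma 4.1

For $1\le j\le m$, both $\rho_j/(1-\rho_j)$ and its inverse are at most $m$. Clipping $u_j$ to $[-B,B]$ therefore decreases $\ln\ell_u(j,\xi)$ by at most $\ln(1+me^{-B})\le1/n$. So a maximizer $u^*$ of $L_Y$ over nondecreasing vectors in $[-B,B]^m$ satisfies $L_Y(u^*)\ge G_Y-1$.

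Let $J$ be a level set of $u^*$ with value $a\ne0$. Let $f_J(x)$ be the contribution to $L_Y$ of the experts with $T_i\in J$ when all coordinates in $J$ equal $x$. The function $f_J$ is concave and $f_J(0)=0$. Moving $a$ slightly toward zero preserves the constraints, so it cannot increase $f_J$. By concavity, $f_J(a)\ge0$ and $f_J(sa)\ge sf_J(a)$ for $s\in[0,1]$.

Round each coordinate of $u^*$ toward zero to the grid
$$\Gamma=\{0\}\cup\big\{\pm Be^{-\varepsilon l}:\ l=0,1,\dots,\lceil\ln(nB)/\varepsilon\rceil\big\}.$$
The result $\tilde u$ is nondecreasing. A level set rounded to a nonzero value keeps at least a fraction $e^{-\varepsilon}$ of its contribution. A value rounded to zero has modulus at most $1/n$. Since $\ln\ell_u(j,\xi)$ is $1$-Lipschitz in $u_j$, these values lose at most $1$ in total. Hence
$$L_Y(\tilde u)\ge e^{-\varepsilon}G_Y-2.$$

Given $T$, the function $L_Y$ depends on a fixed set of at most $\min\{m,n\}$ coordinates. A nondecreasing $\Gamma$-valued vector on this set is determined by the multiplicities of its values. Since $|\Gamma|\le2\ln(nB)/\varepsilon+5\le5\ln(3nB)/\varepsilon$, there are at most $e^{5D/\varepsilon}$ such vectors. Each has $\mathbb E[e^{L_Y(u)}\mid T]=1$ by (3). Summing over them proves the lemma. ∎

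### Proof of Lemma 4.2

The claim is trivial for $E\le16D$. Otherwise let $\varepsilon=\sqrt{5D/(2E)}<1$ and $s=e^{-\varepsilon}$. An error implies $G_Y\ge G_{-Y}\ge L_{-Y}(u)$. By Markov's inequality and conditional Cauchy–Schwarz,
$$\mathrm{err}\le\mathbb E\,e^{s(G_Y-L_{-Y}(u))/2}\le\mathbb E\sqrt{\mathbb E[e^{sG_Y}\mid T]\ \mathbb E[e^{-sL_{-Y}(u)}\mid T]}.$$
By (3), $\mathbb E[e^{-L_{-Y}(u)}\mid T]=\prod_i\psi_u(T_i)$. We apply Lemma 4.1, Jensen's inequality twice for $x\mapsto x^s$, and the independence of the $T_i$:
$$\mathrm{err}\le e^{1+5D/(2\varepsilon)}\Big(\prod_i\mathbb E\sqrt{\psi_u(T_i)}\Big)^s\le e^{1+5D/(2\varepsilon)-(1-\varepsilon)E}=e^{1-E+\sqrt{10DE}}.$$
Finally, $(4-\sqrt{10})\sqrt{DE}\ge4(4-\sqrt{10})D>1$. ∎

### Proof of Lemma 4.3

Since $e^{u_j}=t_{j+1}/t_{j-1}$, we have
$$\frac1{\ell_u(j,1)}=\frac{\varphi_jt_j}{t_{j+1}}\quad(0\le j\le m),\qquad \frac1{\ell_u(j,0)}=\frac{\varphi_jt_j}{t_{j-1}}\quad(1\le j\le M).$$
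Let $A_j=\sum_i\lambda_i\mathbb P(T_i=j)=\binom Mjt_j^2$, and set $g_{-1}=g_M=0$. The identities $\binom Mj\rho_j=\binom mj$ and $\binom Mj(1-\rho_j)=\binom m{j-1}$ give
$$A_j\varphi_j=g_{j-1}+g_j,\qquad A_j\psi_u(j)=g_{j-1}\varphi_{j-1}+g_j\varphi_{j+1}.\tag{7}$$

*Inequality (6).* By $\sqrt\psi\le\frac12(\varphi+\psi/\varphi)$ and (7),
$$\sum_jA_j\sqrt{\psi_u(j)}\le\frac12\sum_kg_k\Big(2+\frac{\varphi_k}{\varphi_{k+1}}+\frac{\varphi_{k+1}}{\varphi_k}\Big)=\beta+R.$$

*Inequality (5).* By (7),
$$\sum_jA_j\psi_u(j)=\sum_jA_j\varphi_j^2=\sum_j\binom Mj\big(\rho_jt_{j+1}+(1-\rho_j)t_{j-1}\big)^2.$$
On the other hand, $\|\mu\|=\sum_j\binom Mj\big(\rho_jt_{j+1}^2+(1-\rho_j)t_{j-1}^2\big)$. Let $\Delta_k=t_{k+1}-t_k$. Subtracting, and using $\binom Mj\rho_j(1-\rho_j)=\frac mM\binom{m-1}{j-1}$ and Pascal's rule, we get
$$\|\mu\|-\sum_jA_j\psi_u(j)=\frac mM\sum_{k=0}^{m-1}\binom{m-1}k(\Delta_k+\Delta_{k+1})^2=\frac mM(h+2F),$$
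where $F=\sum_{k=0}^{m-1}\binom{m-1}k\Delta_k\Delta_{k+1}$. It suffices to show $F\ge-h/(2m)$, because the last display is then at least $\kappa h=\kappa(\|\mu\|-\beta)$.

The sequence $t$ is log-convex, hence convex, so $\Delta$ is nondecreasing. Thus at most one term of $F$ is negative, namely a term with $\Delta_k<0<\Delta_{k+1}$.

If $1\le k\le m-2$, the two neighboring terms add up to at least
$$\binom{m-1}{k-1}\Delta_k^2+\binom{m-1}{k+1}\Delta_{k+1}^2\ge\binom{m-1}k|\Delta_k\Delta_{k+1}|.$$
Here we used AM–GM and
$$\binom{m-1}{k-1}\binom{m-1}{k+1}=\frac k{k+1}\cdot\frac{m-1-k}{m-k}\binom{m-1}k^2\ge\frac14\binom{m-1}k^2.$$
So $F\ge0$ in this case.

If $k=0$, then
$$F\ge\Delta_0\Delta_1+(m-1)\Delta_1^2\ge-\frac{\Delta_0^2}{4(m-1)}\ge-\frac h{2m}.$$
The case $k=m-1$ is symmetric. ∎

### Proof of Lemma 4.5

*Item 1.* All $P_i(k,\pm)$ are positive, so $\sum_i\ln z_i(w)\to\infty$ as $\|w\|\to\infty$, and $w^*$ exists. Its first-order condition says that $w^*$ is a stationary point of the convex function $\sum_i\lambda_iz_i(w)$. Hence $w^*=\omega$ and $\beta=n$.

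Let $\nu_k$ be the probability measure proportional to $p^k(1-p)^{M-k}d\mu$, and let $o=p/(1-p)$. Then $e^{2\omega_k}=\mathbb E_{\nu_k}o\in[\delta,1/\delta]$. This bounds $\omega_k$, and therefore also $\lambda_i$.

*Item 2.* We have $h=4\sum_kg_k\sinh^2(\omega_k/2)$ and $N_k=2g_k\cosh\omega_k=\sum_i\lambda_i\mathbb P(K_i=k)$. Together with item 1, this gives the two equivalences.

Now let $f(s)=\sum_i\ln z_i(s\omega)$, so that $f(0)=0$, $f(1)=-\Lambda$ and $f'(1)=0$. By Taylor's theorem, $\Lambda=f''(s)/2$ for some $s\in[0,1]$. The number $f''(s)$ is the sum of the variances of $\omega_{K_i}\eta_i$ under tilted laws, whose densities with respect to $P_i$ are bounded above and below by constants. Under these laws the variance of $\eta_i$ given $K_i$ is at least $c$. Hence $f''(s)\gtrsim\sum_i\mathbb E\,\omega_{K_i}^2$.

*Item 3.* For $k<m$,
$$e^{2(\omega_{k+1}-\omega_k)}=\frac{t_{k+2}^2t_k^2}{t_{k+1}^4}=1+\frac{\mathrm{Var}_{\nu_k}(o)}{(\mathbb E_{\nu_k}o)^2}.$$
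The map $p\mapsto o$ is bi-Lipschitz on $[\delta,1-\delta]$. Moreover, $\nu_k$ and the posteriors for records $k$ and $k+1$ have densities within constant factors of one another. This gives the equivalences. The bound on $\sum_kv_k$ follows by telescoping. ∎

### Proof of Lemma 4.6

We have $\varphi_j=\rho_je^{\omega_j}+(1-\rho_j)e^{-\omega_{j-1}}\asymp1$, and
$$\varphi_{k+1}-\varphi_k=\rho_{k+1}(e^{\omega_{k+1}}-e^{\omega_k})+(1-\rho_k)(e^{-\omega_k}-e^{-\omega_{k-1}})-\frac{2\sinh\omega_k}M.$$
By Lemma 4.5, $|\varphi_{k+1}-\varphi_k|\lesssim v_k+|\omega_k|/m$. Hence
$$R\lesssim\sum_kN_kv_k^2+\Lambda/m^2.$$
It remains to bound the sum.

Let $r=\sqrt{B/m}\le\delta/4$ and $H=\lfloor1/r\rfloor$. Note that $H/m\le r$, since $B\ge1$. We claim that for all $p\in[\delta,1-\delta]$ and all $k,k'\in\{0,\dots,m\}$ with $|k-k'|\le H$,
$$b_p(k)\le C\,b_p(k')+(nM)^{-2}.\tag{8}$$
If $|k/m-p|>r$, Hoeffding's inequality gives $b_p(k)\le e^{-2B}=(nM)^{-2}$. Otherwise every $l$ between $k$ and $k'$ satisfies $|l/m-p|\le2r\le\delta/2$. For such $l$,
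$$\Big|\ln\frac{b_p(l+1)}{b_p(l)}\Big|=\Big|\ln\frac{(m-l)p}{(l+1)(1-p)}\Big|\lesssim r.$$
Adding at most $H$ such terms proves (8).

Let $\tau=\|\mu\|(nM)^{-2}$ and $W_k=N_kv_k=\min_{a\in[0,1]}\int(p-a)^2b_p(k)\,d\mu$. Integrating (8) gives, for $|k-k'|\le H$,
$$N_k\le CN_{k'}+\tau,\qquad W_k\le CW_{k'}+\tau.\tag{9}$$
The indices with $W_k\le2\tau$ contribute at most $2M\tau\lesssim1$ to $\sum_kN_kv_k^2$.

Now suppose $W_k>2\tau$. Then $N_k>2\tau$, so $k/m$ lies within $r$ of some point of $[\delta,1-\delta]$. The window $[k-H,k+H]$ is therefore contained in $(0,m)$. Applying (9) in both directions shows that $N_{k'}\asymp N_k$ and $W_{k'}\gtrsim W_k$ throughout the window. Thus $\omega_{k'+1}-\omega_{k'}\gtrsim v_{k'}\gtrsim v_k$ there.

If $\omega_k\ge0$, it follows that $\omega_{k+l}\gtrsim l\,v_k$ for $1\le l\le H$. If $\omega_k<0$, the same holds for $-\omega_{k-l}$. In both cases,
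$$\sum_{|k'-k|\le H}N_{k'}\omega_{k'}^2\gtrsim H^3N_kv_k^2.$$
Each $k'$ belongs to at most $2H+1$ windows. So the indices with $W_k>2\tau$ contribute at most
$$CH^{-2}\sum_{k'}N_{k'}\omega_{k'}^2\lesssim\frac Bm\Lambda.$$
This completes the proof. ∎

### Proof of Theorem 4.7

We first bound the information in a single tally. For an integer random variable $S$, write $\mathrm{aff}(S)=\sum_s\sqrt{\mathbb P(S=s)\,\mathbb P(S=-s)}$.

**Lemma A.1.** *Let $S$ be a sum of $r\ge1$ independent signs with means $\theta_i$, where $|\theta_i|\le\theta_0<1$. Then, with $C$ depending only on $\theta_0$,*
$$-\ln\mathrm{aff}(S)\le\frac Cr\Big[\Big(\sum_i\theta_i\Big)^2+\sum_i\theta_i^2\Big].$$

*Proof.* We use two published facts about a sum $V$ of $r$ independent Bernoulli variables. Let their means be $a_i$, with average $\bar a\in(0,1)$, and let $\sigma^2=\mathrm{Var}(V)>0$.

- The total variation distance between $V$ and $\mathrm{Bin}(r,\bar a)$ is at most $\frac{\sum_i(a_i-\bar a)^2}{(r+1)\bar a(1-\bar a)}$ (Ehm, 1991).
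- With $\phi$ the standard normal density, $\sup_j\big|\sigma\,\mathbb P(V=j)-\phi(\frac{j-r\bar a}\sigma)\big|\le C_0/\sigma$ for an absolute constant $C_0$ (the local limit theorem; see Pitman, 1997).

Suppose first that $\sum_i\theta_i=0$, and take $V=(S+r)/2$. Since $\mathrm{Bin}(r,\frac12)$ is symmetric, the first fact gives $\mathrm{aff}(S)\ge1-\frac2r\sum_i\theta_i^2$.

We also have $\mathrm{aff}(S)\ge c$. If $\sigma$ exceeds an absolute constant, this follows from the second fact, by summing over the integers $j$ with $|j-r/2|\le\sigma$. Otherwise $r\le C$, and every possible value of $S$ has probability at least $c$. The two lower bounds together prove the claim in this case.

In general, choose $x$ such that the numbers $\theta_i'=\tanh(\operatorname{artanh}\theta_i-x)$ sum to zero. Such an $x$ exists with $|x|\le\operatorname{artanh}\theta_0$. On this range the derivative of the sum is at most $-cr$, so $|x|\le C|\sum_i\theta_i|/r$.

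Let $S'$ have the law of $S$ tilted by $e^{-xS}$. It is a sum of independent signs with means $\theta_i'$, which are bounded away from $\pm1$, and
$$\mathrm{aff}(S)=\mathbb E[e^{-xS}]\,\mathrm{aff}(S')\ge e^{-x\sum_i\theta_i}\,\mathrm{aff}(S').$$
We conclude by applying the first case to $S'$ and using $|\theta'_i|\le|\theta_i|+|x|$. ∎

We now prove the theorem. The upper bound is (1). For the lower bound, define the probability measures $Q_i(k,\eta)=\lambda_iP_i(k,\eta)e^{-\omega_k\eta}$ and $Q=\prod_iQ_i$. Let $S_k=\sum_{i:K_i=k}\eta_i$ and $S=(S_0,\dots,S_m)$. The definition of $\omega$ gives $\mathbb E_QS_k=0$ for all $k$.

A natural rule observes $(K,YS)$. The true and tilted mass functions of $(K,S)$ are related by $P(K,s)=e^{-\Lambda+\langle\omega,s\rangle}Q(K,s)$. Therefore, for all $x\ge0$,
$$\mathrm{err}^*=\frac12\sum_{K,s}\min\{P(K,s),P(K,-s)\}\ge\frac12e^{-\Lambda-x}\Big(\Omega-Q\big(|\langle\omega,S\rangle|>x\big)\Big),\tag{10}$$
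where $\Omega=\sum_{K,s}\min\{Q(K,s),Q(K,-s)\}$.

Under $Q$, the variable $\langle\omega,S\rangle$ has mean zero, and its variance is at most $C\Lambda$ by Lemma 4.5. If we show that $\Omega\ge c$, then Chebyshev's inequality with $x=C\sqrt\Lambda$ in (10) finishes the proof.

Fix $k$, and let $q_i=Q(K_i=k)$, $\theta_i=\mathbb E_Q[\eta_i\mid K_i=k]$ and $n_k=\sum_iq_i\asymp N_k$. Then $\sum_iq_i\theta_i=0$. Let $p_{ik}=\mathbb E[p_i\mid K_i=k]$, and let $\bar p_k$ be the mean of the pooled posterior $b_p(k)\,d\mu/N_k$. Since $e^{2\omega_k}=\bar p_k/(1-\bar p_k)$,
$$\theta_i=\tanh\Big(\frac12\ln\frac{p_{ik}}{1-p_{ik}}-\frac12\ln\frac{\bar p_k}{1-\bar p_k}\Big).$$
Thus $|\theta_i|\le1-c$ and $|\theta_i|\lesssim|p_{ik}-\bar p_k|$. By Jensen's inequality,
$$\sigma_k^2:=\sum_iq_i\theta_i^2\lesssim\sum_i\lambda_i\mathbb P(K_i=k)(p_{ik}-\bar p_k)^2\le N_kv_k.$$

Let $I_i=\mathbb 1[K_i=k]$, $r=\sum_iI_i$ and $r_i=1+\sum_{l\ne i}I_l$. Under $Q$, the variable $r_i$ has mean at least $n_k$ and variance at most $n_k$. Hence $Q(r_i<n_k/2)\le4/n_k$, and so $\mathbb E_Q[1/r_i]\le6/n_k$. With the convention $0/0=0$,
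$$\mathbb E_Q\frac{\sum_iI_i\theta_i^2}r=\sum_iq_i\theta_i^2\,\mathbb E_Q\frac1{r_i}\le\frac{6\sigma_k^2}{n_k}.$$
For the other term of Lemma A.1, we split according to whether $r\ge n_k/2$, and use Cauchy–Schwarz when it is not:
$$\mathbb E_Q\frac{(\sum_iI_i\theta_i)^2}r\le\frac2{n_k}\mathbb E_Q\Big(\sum_iI_i\theta_i\Big)^2+\sum_iq_i\theta_i^2\,Q(r_i<n_k/2)\le\frac{6\sigma_k^2}{n_k}.$$
The last step uses $\sum_iq_i\theta_i=0$.

Let $\mathrm{aff}_k(K)$ denote $\mathrm{aff}(S_k)$ under $Q(\cdot\mid K)$, which equals $1$ for an empty group. Lemma A.1 and the last two displays give $\mathbb E_Q[-\ln\mathrm{aff}_k(K)]\lesssim v_k$. The tallies are independent given $K$. By Jensen's inequality and Lemma 4.5,
$$\sum_{K,s}\sqrt{Q(K,s)Q(K,-s)}=\mathbb E_Q\prod_k\mathrm{aff}_k(K)\ge\exp\Big(-C\sum_kv_k\Big)\ge c.$$
By Cauchy–Schwarz, the square of the left side is at most $2\Omega$. Hence $\Omega\ge c$. ∎

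### Proof of Proposition 5.1

Let $\mathcal L_M$ be the Legendre polynomial of degree $M$. It is odd, and is bounded by $1$ on $[-1,1]$. Let $\pi$ and $\pi'$ have densities $2\big(1\pm\mathcal L_M(4p-2)\big)$ on $[\frac14,\frac34]$. Define $t_j$ and $t'_j$ as in Step 3, with $\mu=\pi$ and $\mu=\pi'$.

The priors are mirror images, so $t'_j=t_{M-j}$. They therefore share the same $\beta$, and $\Lambda=n\ln(1/\beta)$. By orthogonality, $t_j^2-t_j'^2$ is a fixed nonzero multiple of $(-1)^{M-j}$, the leading coefficient of $p^j(1-p)^{M-j}$. So $t_j-t'_j$ alternates strictly in sign.

Let $U$ be the law of $(K_i,X_i)$ under $\pi$ with $Y=1$, and let $U'$ be its law under $\pi'$ with $Y=-1$. Their Bhattacharyya coefficient is
$$\tilde\beta=\sum_k\binom mk(t_{k+1}t'_k+t_kt'_{k+1})=\beta-\sum_k\binom mk(t_k-t'_k)(t_{k+1}-t'_{k+1})>\beta.$$
The involution $k\mapsto m-k$ exchanges $U$ and $U'$. Hence the convex function $s\mapsto\sum U^sU'^{1-s}$ is minimized at $s=\frac12$, where it equals $\tilde\beta$.

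By the theorem of Chernoff (1952), the two error probabilities of any test between $U^{\otimes n}$ and $U'^{\otimes n}$ sum to at least $\tilde\beta^{\,n}e^{-o(n)}$. Every rule is such a test, so the claim holds with $\alpha_m=\ln\tilde\beta/\ln\beta<1$. ∎

### Proof of Proposition 5.2

Let $p=(1,\frac34,\dots,\frac34)$ and $p'=(1-\frac1m,\frac34,\dots,\frac34)$.

For $p$, put weight $m\ln\frac43-\ln n$ on the record $m$ and zero on all others. Then $z_i\le1+1/n$ for $i\ge2$, so $\Lambda(p)\ge n^2\ln\frac43-\ln n-1$. For either committee, the constant weight $\frac12\ln3$ gives $\Lambda\ge n\ln(2/\sqrt3)$.

Let $U$ be the law of $(K_i,X_i)_{i\ge2}$ given $Y=-1$. Let $\gamma$ be the probability that the rule predicts $1$ when $K_1=m$, $X_1=1$, and the remaining data are drawn from $U$.

Under $p'$ with $Y=-1$, the event $\{K_1=m,X_1=1\}$ has probability $\frac1m(1-\frac1m)^m\ge\frac1{4m}$. Under $p$ with $Y=1$, this event is certain, and the law of the remaining data is at least $3^{-n}U$. Hence
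$$\mathrm{err}(p')\ge\frac\gamma{8m},\qquad \mathrm{err}(p)\ge\frac{1-\gamma}2\,3^{-n}.$$
So either $\ln(1/\mathrm{err}(p'))=O(\ln n)$ or $\ln(1/\mathrm{err}(p))=O(n)$. Comparing with the lower bounds on $\Lambda$ proves the claim. ∎
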